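# Mini-batch growth in zeroth-order randomized block methods: the exponent 3/4 and Sard's theorem for spherical smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shanbhag and Yousefian minimize a Lipschitz continuous, expectation-valued function $f$ on $\mathbb R^n$ by applying a constant-steplength zeroth-order block method to its average $f_\eta$ over balls of radius $\eta$. With mini-batches of size $k^{1+\delta}$, the stationarity residual of $f_\eta$ tends to zero almost surely. We determine how far this growth exponent can be reduced when the evaluation noise is bounded, the steplength is small enough, and the iterates stay in a compact subset of the interior of the feasible set. (i) Batches of size $k^a$ suffice in every dimension if $a>3/4$. (ii) If $n\le3$, any growth faster than $\log k$ suffices. (iii) If $n\ge4$ and $0<a<3/4$, the residual can fail to tend to zero, even with exact function values. The dependence on dimension reflects a property of the smoothing: the critical values of $f_\eta$ form a null set for every Lipschitz $f$ if and only if $n\le3$.

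## I. Introduction

The subject of this paper is the problem

$$\min_{x\in\mathcal X}\ f(x)\triangleq\mathbb E[\tilde f(x,\omega)],\qquad \mathcal X=\textstyle\prod_{i=1}^b\mathcal X_i\subseteq\mathbb R^n,\tag{1}$$

where $f$ is $L_0$-Lipschitz and each $\mathcal X_i$ is closed and convex. Shanbhag and Yousefian [1] replace $f$ by its ball average $f_\eta$. At iteration $k$, their method estimates $\nabla f_\eta$ from $N_k$ pairs of function values and takes a projected step in a random block. Their Proposition 3 states that the residual of the smoothed problem tends to zero almost surely when $N_k=(k+1)^{1+\delta}$. Three lines of research bear on whether this growth is needed.

*(a) Zeroth-order methods.* The finite-time guarantees of [1] have been refined in [2], and in the unconstrained case in [3], [4]. Recent lower bounds appear in [5]. Such bounds concern a single returned point. They do not determine whether the residual vanishes along the whole sequence.

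*(b) Almost sure convergence.* There are two standard arguments. One assumes summable noise variances [6], which here means $\sum_k1/N_k<\infty$. The other allows much more noise but needs the conclusion of Sard's theorem, usually obtained from $n$ or more derivatives [7], [8]. Without it, functions of Whitney's type [9] can have noncritical chain-recurrent points [10]. Ríos-Zertuche [11] used such a function to make a deterministic subgradient sequence accumulate at noncritical points. That is the closest counterexample we know. In our setting the objective must be a ball average, and the only perturbation is the method's own unbiased sampling error.

*(c) Critical values and noise-driven transport.* We use the Sobolev form of Sard's theorem from [12]. We also borrow four ideas: counting nearly critical values through polynomial approximation [13], comparing stochastic gradient iterates with a quadratic model in a small ball [14], Feynman's two-temperature ratchet (see [15]), and square-root cancellation in random series [16].

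*Motivation.* The function $f_\eta$ has a Lipschitz gradient but need not be twice differentiable. Its pointwise smoothness therefore suggests no improvement on the summability condition. In a mean-square sense, however, it has $(n+3)/2$ derivatives.

> *How slowly may the batches grow if the residual is to vanish almost surely for every Lipschitz objective?*

*Contributions.*

(i) *Sard's theorem for spherical smoothing.* The critical values of $f_\eta$ are null when $n\le3$ and can contain an interval when $n\ge4$ (Theorem 1).

(ii) *Sufficient growth.* Assume bounded noise and a steplength below $\eta/(nL_0)$. On trajectories that eventually stay in a compact subset of $\operatorname{int}\mathcal X$, the residual vanishes almost surely if $N_k\ge k^a$ with $a>3/4$. For $n\le3$ it suffices that $N_k/\log k\to\infty$ (Theorem 2).

(iii) *A matching lower bound.* For $n\ge4$, $0<a<3/4$ and $N_k=\lceil(k+1)^a\rceil$, this conclusion fails for some exactly evaluated Lipschitz function, whatever the steplength and block structure (Theorem 3).

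**Notation.** We write $g=f_\eta$ and $L=nL_0/\eta$. The closed ball with center $z$ and radius $r$ is $B(z,r)$. Expectation conditional on the history before iteration $k$ is $\mathbb E_k$. Positive constants $c,C$ may change from line to line.

## II. Critical values and smoothing

The smoothed function satisfies $\|\nabla g\|\le L_0$, and $\nabla g$ is $L$-Lipschitz [1, Lemma 1]. Averaging over unit balls is a radial Fourier multiplier $\mathfrak m(t)=c_nt^{-n/2}J_{n/2}(t)$, where $t=\|\xi\|$. For large $t$, Bessel asymptotics [17, Ch. VIII] give

$$\mathfrak m(t)=e^{it}a_+(t)+e^{-it}a_-(t),\tag{2}$$

where $a_\pm$ are symbols of order $-(n+1)/2$ and $|a_\pm(t)|\asymp t^{-(n+1)/2}$.

For a dyadic cube $R$, let $\varrho_R$ be its diameter and $B_R$ the concentric ball of radius $\varrho_R$. The first lemma shows that $g$ behaves like a $C^3$ function, except on cubes whose approximation errors have a small sum.

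**Lemma 1 (Piecewise quadratic approximation).** Let $f$ be Lipschitz with compact support, let $\tau>0$, and let $J\ge1$ be an integer. Then $\mathbb R^n$ has a partition into *good* and *bad* dyadic cubes with sides in $[2^{-J},1]$. Each cube carries a quadratic $q_R$ and a number $H_R\ge\tau8^{-J}$, and the following hold with $C$ independent of $\tau$ and $J$.

(i) $\|\nabla g-\nabla q_R\|\le H_R/\varrho_R$ on $B_R$.

(ii) Good cubes have side $2^{-J}$ and $H_R=CJ\tau8^{-J}$.

(iii) $\sum_{R\text{ bad}}H_R\le CJ^2/\tau$.

*Proof.* Let $g=\sum_{i\ge0}g_i$ be a Littlewood–Paley decomposition. Since $\nabla f\in L^2$, (2) gives $\|\nabla g_i\|_2^2\le C2^{-i(n+1)}$. The Plancherel–Pólya inequality states that if $\phi$ has frequencies at most $2^{i+1}$ and $j\le i$, then

$$\sum_{R\text{ of side }2^{-j}}\sup_{B_R}|\phi|^2\le C2^{in}\|\phi\|_2^2.$$

For a cube of side $2^{-j}$, put

$$\tau_R=\sup_{B_R}\|\nabla^3g_j\|+4^j\sum_{i>j}\sup_{B_R}\|\nabla g_i\|.$$

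Bernstein's and Minkowski's inequalities now give $\sum_R\tau_R^2\le C8^j$, where the sum is over cubes of that side.

Starting from unit cubes, stop and call a cube bad as soon as $\tau_R>\tau$. Otherwise subdivide it, and call the cubes surviving at side $2^{-J}$ good. For a cube of side $2^{-j}$, let $q_R$ be the second-order Taylor polynomial of $\sum_{i\le j}g_i$ at its center. The ball $B_R$ lies in the balls of all ancestors of $R$, so on $B_R$

$$\|\nabla g-\nabla q_R\|\le C4^{-j}(J\tau+\tau_R).$$

Thus (i) and (ii) hold with $H_R=CJ8^{-j}\max\{\tau,\tau_R\}$. For (iii), use $\tau_R\le\tau_R^2/\tau$ on bad cubes and sum over $j\le J$. ∎

The next lemma allows us to prescribe $f_\eta$ locally.

**Lemma 2 (Local inversion of the smoothing).** Let $\eta=1$. There are $r_*>0$ and a Fourier multiplier $\mathcal A$ with the following properties.

(i) Suppose $\phi$ is real, continuous and supported in $B(0,r_*)$, and $\mathcal A\phi$ is Lipschitz on $B(0,2)$. Then $f_\eta=\phi$ on $B(0,r_*)$ for some Lipschitz $f$.

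(ii) Suppose $D$ is smooth and supported in $B(0,3)$, and $0<r\le1$. Then

$$\big\|\nabla\mathcal A[D((\cdot-z)/r)](y)\big\|\le Cr^{-2}\Big(1+\tfrac{|\|y-z\|-1|}{r}\Big)^{-2},$$

where $C$ depends only on $n$ and on bounds for finitely many derivatives of $D$.

*Proof.* Let $\mathcal A$ have multiplier $\chi_\infty(t)e^{-it}/a_+(t)$, where $\chi_\infty$ is a smooth cutoff to large frequencies. We use the standard wave-kernel estimate, which follows from polar coordinates, Bessel asymptotics and integration by parts. For a radial symbol of order $d$ multiplied by $e^{-ikt}$, $k\in\{1,2\}$, the part at frequency $2^j$ has kernel

$$O_N\big(2^{j(d+(n+1)/2)}(1+2^j|\|x\|-k|)^{-N}\big)\quad\text{for every }N.\tag{3}$$

(i) By (2), $(\mathcal A\psi)_\eta=\psi+\mathcal R\psi$, where $\mathcal R$ has multiplier $\chi_\infty-1+\chi_\infty e^{-2it}a_-/a_+$. By (3), its kernel is smooth on $B(0,1)$.

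Take a smooth cutoff $0\le\chi\le1$ that equals one on $B(0,r_*)$ and is supported in $B(0,2r_*)$. On continuous functions supported in the latter ball, $\chi\mathcal R$ has norm $O(r_*^n)$ in the supremum norm. For small $r_*$, a Neumann series therefore solves $\psi+\chi\mathcal R\psi=\phi$. The difference $\psi-\phi$ is smooth with compact support, so $\operatorname{Re}\mathcal A\psi$ is Lipschitz on $B(0,2)$. Any Lipschitz extension of it serves as $f$.

(ii) The symbol of $\nabla\mathcal A$ has order $(n+3)/2$. Let $w=(1+|\|y-z\|-1|/r)^{-2}$. By (3), frequency $2^j\le1/r$ contributes at most $Cr^{n-2}2^{jn}w$. For $2^j>1/r$, moving $N$ powers of the Laplacian onto $D$ gives the bound $Cr^n2^{j(n+2)}(2^jr)^{-2N}w$. Both sums are $O(r^{-2}w)$. ∎

We now construct the function used in both counterexamples. Fix $n\ge4$ and $s\in(3,4)$. Write $x=(u,y)\in\mathbb R\times\mathbb R^{n-1}$ and $y=(y_1,y')$.

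*Step 1: a model valley.* Let

$$P(u,y)=p(u)+\mu(u)\|y\|^2,\qquad Q=\{|u|\le2,\ \|y\|\le1\}.$$

On $[-4,4]$, choose smooth $p$ and $\mu$ as follows.

- The function $p$ is odd, with $p'>0$ for $|u|<1$ and $p'<0$ for $|u|>1$. Also $p(1)=10$, $p(2)=9$ and $p(4)=4$.
- The function $\mu$ is nonincreasing, equals one on $[3,4]$, and satisfies $p'+\mu'<0$.

Then there is $\lambda>0$ such that

$$-\lambda\,\partial_uP\ge1+4\mu(-4)^2\quad\text{on }\{|u|\le4\}\setminus\operatorname{int}Q.\tag{4}$$

Put $d_0=9\lambda+6$ and $d_1=d_0+10$, and define

$$Q^+=\{|u|\le4,\ |y_1|\le d_0,\ \|y'\|\le2\},\qquad E=Q^+\cap\{u\ge3\},\qquad Q^*=\{|u|\le d_1,\ \|y\|\le d_1\}.$$

Extend $p$ and $\mu$ smoothly with period $2d_1+2$. Keep $p$ odd, with $p'<0$ on $(1,d_1+1]$ and $p(d_1)=3$. Keep $\mu\ge1$, with $\mu=1$ on $[3,d_1]$.

*Step 2: replacing the ascent by small valleys.* Let $m$ be a large integer, $\theta=4/m$ and $\rho=\theta^{1/s}$. Let $c_1<\dots<c_m$ be equally spaced from $-10$ to $10$, and choose $u_i\in[-1,1]$ with $p(u_i)=c_i$. For a very small $\epsilon_1>0$, set $A_i(u,y)=(u_i+\epsilon_1u,\sqrt\theta\,y)$.

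Since $c_i+3\theta>c_{i+1}-3\theta$, there is a smooth $\phi$ on $[-4,4]$ such that:

- $\phi(u_i+\epsilon_1u)=c_i+\theta p(u)$ for $|u|\le d_1$;
- $\phi'<0$ outside these $m$ intervals;
- $\phi=p$ for $|u|\ge3/2$, and $|\phi-p|=O(\theta)$ everywhere.

Define $\Phi^0(u,y)=\phi(u)+\int_0^{\|y\|^2}\tilde\mu(u,t)\,dt$, with $\tilde\mu$ smooth and positive. We take $\tilde\mu=\mu((u-u_i)/\epsilon_1)$ when $|u-u_i|\le\epsilon_1d_1$ and $t\le\theta d_1^2$. We take $\tilde\mu=\mu(u)$ when $t\ge1/2$ or $|u|\ge7/4$. Since $\theta$ is small, we can also arrange that

$$\int_0^{1/2}\tilde\mu(u,t)\,dt=\tfrac12\mu(u)+p(u)-\phi(u).$$

Then $\Phi^0-P$ is supported in $\operatorname{int}Q$, and $\Phi^0\circ A_i=c_i+\theta P$ on $Q^*$. Moreover, $\Phi^0$ increases with $\|y\|$, and its only critical points with $|u|\le4$ are the points $A_i(\pm1,0)$.

*Step 3: general position.* There are $z_1,\dots,z_m\in B(0,1/2)$, at mutual distances at least $5d_1\rho$, such that

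$$\text{every slab of width }8\rho\text{ contains at most }C_1m\rho\text{ of the }z_i,\tag{5}$$

where $C_1$ depends only on $n$. To find them, sample $2m$ uniform points. The expected number of close pairs is $O(m^2\rho^n)=o(m)$, because $s<n$. Delete one point from each close pair and keep $m$ of the rest. Chernoff's bound, applied to a net of $\rho^{-O(n)}$ slabs of width $10\rho$, gives (5) with probability tending to one.

The disc theorem [18, Ch. 8] states that two orientation-preserving embeddings of finitely many disjoint closed balls into a connected open subset of $\mathbb R^n$ differ by a compactly supported diffeomorphism. It gives a diffeomorphism $\Theta$, supported in $\operatorname{int}Q$, with $\Theta(A_ix)=z_i+\rho x$ on $B(0,2d_1)$.

Let $\chi$ be a cutoff supported in $\operatorname{int}Q$ and equal to one on $B(0,3/4)$. For $w$ in a small closed ball about zero, put

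$$\Theta_w=(\mathrm{id}+\chi w)\circ\Theta,\qquad\Phi_w=\Phi^0\circ\Theta_w^{-1}.$$

Thus $\Phi_w(z_i+w+\rho x)=c_i+\theta P(x)$ on $Q^*$.

*Step 4: iteration.* Assign a shift $w_{\mathbf i}$ to each finite word $\mathbf i$ over $\{1,\dots,m\}$. Define $S_\emptyset=\mathrm{id}$, $S_{\mathbf ii}(x)=S_{\mathbf i}(z_i+w_{\mathbf i}+\rho x)$, and

$$\Psi=\sum_{\mathbf i}\theta^{|\mathbf i|}(\Phi_{w_{\mathbf i}}-P)\circ S_{\mathbf i}^{-1}.$$

Terms of equal word length have disjoint supports and $\theta<\rho^2$, so $\Psi\in C^2$. Let $F_\emptyset=P+\Psi$, and define $F_{\mathbf i}$ in the same way from the shifts of the words beginning with $\mathbf i$. Then

$$F_{\mathbf i}(z_i+w_{\mathbf i}+\rho x)=c_i+\theta F_{\mathbf ii}(x),\qquad x\in Q^*.\tag{6}$$

There are $M$ and $c_*$, independent of the shifts, such that $\|\nabla F_{\mathbf i}\|\le M$ and $F_{\mathbf i}<c_*$ on $Q^+$.

*Step 5: closing the loop.* Regard $F_\emptyset$ as a function on $(\mathbb R/(2d_1+2)\mathbb Z)\times\mathbb R^{n-1}$. Embed this space in $\mathbb R^n$ as an open solid torus. By the disc theorem, the embedding can be taken to be the identity near $Q^+$.

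Compose the transported function with a smooth nondecreasing function that is the identity below $c_*+3$ and is eventually constant. Extending by that constant gives $F\in C^2(\mathbb R^n)$ with these properties:

- $F=F_\emptyset$ near $Q^+$;
- $F-\Psi$ is smooth, independent of the shifts, and constant outside a compact set;
- $\{F\le c_*+2\}$ is compact, and all critical points in it lie in $\operatorname{int}Q$.

**Lemma 3 (Realization as a ball average).** Let $\eta=1$, let $m$ be large enough, and then let $\rho_0>0$ be small enough. Draw the shifts independently from a smooth density. Almost surely, there is a Lipschitz $f$ with $f_\eta=F(\cdot/\rho_0)$ on $B(0,r_*)$.

*Proof.* By Lemma 2(i), it suffices to bound $\nabla\mathcal A[\Psi(\cdot/\rho_0)]$ on $B(0,2)$. The mean $\bar\Psi=\mathbb E\Psi$ satisfies

$$\bar\Psi=\mathbb E_w\Big[\Phi_w-P+\theta\sum_i\bar\Psi\big((\cdot-z_i-w)/\rho\big)\Big].$$

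It is smooth because $w$ has a smooth density. Let $D_w$ be the bracketed function minus $\bar\Psi$. It has mean zero and is supported in $Q$, and its derivatives are bounded uniformly in $w$. Telescoping gives the uniformly convergent expansion

$$\Psi=\bar\Psi+\sum_{j\ge0}\theta^j\sum_{|\mathbf i|=j}D_{w_{\mathbf i}}\circ S_{\mathbf i}^{-1}.$$

Let $Y_j$ be the result of applying $\nabla\mathcal A$ to the $j$th term after rescaling by $\rho_0$. That term consists of bumps of scale $r_j=\rho_0\rho^j$, centered at the points $z_{\mathbf i}=\rho_0S_{\mathbf i}(0)$.

Take $\rho_0\le\rho$. We claim that for every $y$ and every $t\ge1/2$,

$$\#\{|\mathbf i|=j:\ |\|z_{\mathbf i}-y\|-t|\le2r_j\}\le(C_1m\rho)^j.\tag{7}$$

If a word is counted, so is its parent. Within distance $r_j$ of a counted center, $\|\cdot-y\|$ differs from its linearization by at most $2r_j^2\le2r_{j+1}$. The counted children therefore correspond to points $z_i$ in one slab of width $8\rho$. Induction and (5) prove (7).

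Condition on the shifts of all words shorter than $j$. Then $Y_j(y)$ is a sum of independent mean-zero terms, each bounded by Lemma 2(ii). Group the centers into shells of width $r_j$ about $y$ and apply (7). The squared bounds sum to at most

$$C\theta^{2j}\big(\rho^{-4j}(C_1m\rho)^j+m^j\big)\le C(4C_1\rho^{s-3})^j\le C2^{-j}.$$

Here $m^j$ accounts for centers within distance $1/2$ of $y$, and the last step uses $s>3$ and large $m$.

By Hoeffding's inequality, $\|Y_j(y)\|\le Cj2^{-j/2}$ except with probability $Ce^{-j^2}$. The Lipschitz constant of $Y_j$ is at most $C^{j+1}$. A net of $e^{O(j)}$ points and the Borel–Cantelli lemma therefore show that $\sum_jY_j$ converges uniformly on $B(0,2)$, almost surely. ∎

**Theorem 1 (Sard's theorem for spherical smoothing).** Let $\eta>0$.

(i) If $n\le3$, the critical values of $f_\eta$ have Lebesgue measure zero for every Lipschitz $f$.

(ii) If $n\ge4$, they contain an interval for some Lipschitz $f$.

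*Proof.* (i) The statement is local, so we may assume that $f$ has compact support. By (2), $g\in H^{(n+3)/2}$. Since $g$ has compact support and $n\le3$, it belongs to $W^{n,1}(\mathbb R^n)$. The critical values of a $C^1$ function in this space form a null set [12].

(ii) Rescale to $\eta=1$ and apply Lemma 3. Each infinite word $i_1i_2\dots$ determines a point of $\bigcap_jS_{i_1\dots i_j}(Q)$. By (6), at that point $\|\nabla F\|\le M(\theta/\rho)^j$ for every $j$, and $F=\sum_j\theta^{j-1}c_{i_j}$. These critical values fill $[-10/(1-\theta),10/(1-\theta)]$, because the images of this interval under the maps $t\mapsto c_i+\theta t$ cover it. ∎

## III. The randomized zeroth-order algorithm

**Assumption 1 (Problem properties).** The function $f$ is $L_0$-Lipschitz on $\mathbb R^n$. For all $x$, $\mathbb E[\tilde f(x,\omega)]=f(x)$ and $|\tilde f(x,\omega)-f(x)|\le\nu$. The steplength satisfies $0<\gamma<1/L$.

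**Algorithm 1 (VR-RB-ZO [1]).** At iteration $k$, draw the following independently: samples $\omega_{j,k}$ and uniform points $v_{j,k}$ on the sphere of radius $\eta$, for $j\le N_k$, and a uniform block index $i_k$. Let $\mathbf U_k$ be the coordinate projection onto block $i_k$, and set

$$\hat g_k=\frac n{\eta^2N_k}\sum_{j=1}^{N_k}\big(\tilde f(x_k+v_{j,k},\omega_{j,k})-\tilde f(x_k,\omega_{j,k})\big)v_{j,k},\qquad x_{k+1}=\Pi_{\mathcal X}[x_k-\gamma\mathbf U_k\hat g_k].$$

The error $e_k=\hat g_k-\nabla g(x_k)$ has conditional mean zero. We use the residual

$$G(x)=\gamma^{-1}\big(x-\Pi_{\mathcal X}[x-\gamma\nabla g(x)]\big).$$

Its norm is within a factor $b$ of the norm of the residual $G_{\eta,b/\gamma}$ in [1].

The analysis in [1] allows $\gamma<b/L$, using a bound in which the block-selection error decays with $N_k$. We do not use that bound, since the whole batch shares one block index.

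Call step $k$ *greedy* if $i_k$ is the first index maximizing $\|G^{(i)}(x_k)\|$. This has conditional probability $1/b$. Put $\ell_k=\lceil2b\log k\rceil$ and $I_k=\{k,\dots,k+\ell_k-1\}$.

**Lemma 4 (Descent and error properties).** Let Assumption 1 hold, and put $V=n(L_0+2\nu/\eta)$.

(i) $g(x_{k+1})\le g(x_k)-\frac\gamma8\|\mathbf U_kG(x_k)\|^2+2\gamma\|e_k\|^2$.

(ii) $\mathbb E_k\exp\big(N_k\|e_k\|^2/(C_nV^2)\big)\le2$. For $k\ge2$, with probability at least $1-2k^{-2}$, the window $I_k$ contains a greedy step and $\sum_{t\in I_k}N_t\|e_t\|^2\le2C_nV^2\ell_k$.

(iii) Almost surely, if $e_k\to0$ and $g(x_k)$ converges, then $G(x_k)\to0$.

*Proof.* (i) Let $d=x_{k+1}-x_k$. The projection inequality gives $\langle\hat g_k,d\rangle\le-\|d\|^2/\gamma$. By the descent lemma and Young's inequality,

$$g(x_{k+1})\le g(x_k)-\|d\|^2/(4\gamma)+\gamma\|e_k\|^2.$$

Nonexpansiveness gives $\|d+\gamma\mathbf U_kG(x_k)\|\le\gamma\|e_k\|$, and (i) follows.

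(ii) The estimate $\hat g_k$ averages conditionally independent vectors of norm at most $V$, so the first bound follows from Hoeffding's inequality. Iterating it and using Markov's inequality, the bound on the sum fails with probability at most $2^{\ell_k}e^{-2\ell_k}\le k^{-2}$. The window has no greedy step with probability $(1-1/b)^{\ell_k}\le k^{-2}$.

(iii) Suppose $\|G(x_k)\|\ge\delta$ infinitely often. By the conditional Borel–Cantelli lemma, infinitely many of these steps are greedy. Each lowers $g$ by at least $\gamma\delta^2/(8b)-o(1)$, so $g(x_k)$ cannot converge. ∎

**Lemma 5 (Regular levels are barriers).** Let Assumption 1 hold, $c'<c''$ and $\delta>0$. Suppose that for every $k\ge k_0$, the window $I_k$ contains a greedy step and

$$2\gamma\sum_{t\in I_k}\|e_t\|^2<\min\Big\{\frac{c''-c'}2,\ \frac{\gamma\delta^2}{8b}\Big\}.$$

Suppose also that $g(x_{k_0})\le(c'+c'')/2$. Then $g(x_k)<c''$ for all $k\ge k_0$, up to and including the first time, if any, at which $g(x_k)\in[c',c'']$ and $\|G(x_k)\|<\delta$.

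*Proof.* By Lemma 4(i), a window that starts at or below the midpoint stays below $c''$. If it visits a value below $c'$, it ends below the midpoint. Otherwise its greedy step outweighs all increases in the window, with the same result. Repeat over consecutive windows. ∎

## IV. Convergence analysis

We show that $g(x_k)$ can rise only slightly between iterations $K$ and $2K$. Let Assumption 1 hold and let $N_k\ge k^a$ with $3/4<a\le1$. Fix a compact set $D\subset\operatorname{int}\mathcal X$. On $D$, the norms $\|G\|$ and $\|\nabla g\|$ are comparable. Clipping $f$ between $\pm L_0[r-\|x\|]_+$, with $r$ large, does not change $g$ near $D$, so Lemma 1 is available.

For a large power of two $K$, put

$$\sigma=K^{-a/2}\log K,\qquad\Lambda=K^{(4a/3-1)/7},\qquad V_k=\|\nabla g(x_k)\|+\sigma.$$

In this section, $\lesssim$ hides constants and fixed powers of $\log K$. Apply Lemma 1 with $\tau=\Lambda^4$ and the largest $J$ such that $\tau8^{-J}\ge\sigma^2$.

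Consider a trajectory that lies in $D$ throughout $[K,2K]$. The projections are then inactive, so with $\alpha=\gamma/b$,

$$x_{k+1}=x_k-\alpha(\nabla g(x_k)+\zeta_k),\qquad\zeta_k\triangleq b\mathbf U_k\hat g_k-\nabla g(x_k).\tag{8}$$

Almost surely, the next two estimates hold for all large $K$.

First, by Lemma 4(ii), $\|e_k\|\le\sigma$, and any $\ell=\ell_{2K}$ consecutive steps include a greedy one. Compare $\nabla g(x_k)$ with the gradient at a greedy step in a window containing $k$. This bounds $V_k$ by a constant times the sum of $\|\mathbf U_tG(x_t)\|+\sigma$ over that window. Lemma 4(i) then gives

$$\sum_{k=t}^{t'-1}V_k^2\lesssim[g(x_t)-g(x_{t'})]_++(t'-t)\sigma^2\qquad\text{whenever }t'-t\ge\ell.\tag{9}$$

Second, $\mathbb E_k\exp\langle w,\zeta_k\rangle\le\exp(C\|w\|^2V_k^2)$. Let $\pi_k$ be deterministic probability weights on a subinterval of $[K,2K]$, and let $w_k$ be predictable vectors of norm at most one. Then

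$$\Big|\sum_k\pi_k\langle w_k,\zeta_k\rangle\Big|^2\lesssim\sum_k\pi_k^2V_k^2\tag{10}$$

except with probability $O(e^{-\log^2K}\log K)$. Indeed, the right side lies in $[\sigma^2/(2K),C]$, so it suffices to apply the exponential supermartingale inequality with $O(\log K)$ dyadic parameters. We use (10) for only polynomially many choices, indexed by a cube meeting $D$, two times, and one of $O(n)$ choices of $(w_k)$. By the Borel–Cantelli lemma, all of them hold for large $K$.

**Lemma 6 (Ascent is slow and confined to few levels).** For each cube $R$ there is a number $c_R$ such that the following holds for large $K$. Let $K\le t_0<t_1\le2K$ and $x_{t_0}\in R$. Suppose that, for some level $c$,

$$g(x_{t_0})\le c<g(x_k)\le c+\Lambda H_R<g(x_{t_1})\qquad(t_0<k<t_1).$$

Then (i) $t_1-t_0\ge\varrho_R^2/(\Lambda^2H_R)$, and (ii) $|c-c_R|\le\Lambda^3H_R$.

*Proof.* Drop the subscript $R$, and recall that $H\ge\sigma^2$. One step raises $g$ by at most $2\gamma\sigma^2$, so $t_1-t_0\ge\Lambda/(2\gamma)\ge\ell$. On $[t_0,t_1]$, the value is smallest at $t_0$ and largest at $t_1$. Hence (9) gives

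$$V_k^2\lesssim\Lambda H\quad\text{for }t_0\le k<t_1.\tag{11}$$

It also shows that the average of $V_k^2$ over any initial or final segment of $[t_0,t_1)$ is $\lesssim\sigma^2$. Segments shorter than $\ell$ are first enlarged to length $\ell$. Monotone probability weights are mixtures of such averages, so

$$\sum_k\pi_kV_k^2\lesssim\sigma^2\quad\text{for monotone probability weights on }[t_0,t_1).\tag{12}$$

If $\varrho^2\le\Lambda^{5/2}H$, then (i) is already proved. Let $c_R$ be the value of $g$ at the center of $R$. Since $V_{t_0}\lesssim\sigma$, we get $|c-c_R|\lesssim\sigma^2+\sigma\varrho+\varrho^2$, which gives (ii).

From now on assume $\varrho^2>\Lambda^{5/2}H$, and put $k_*=\lfloor\varrho^2/(\Lambda^2H)\rfloor$. Lemma 1(i) gives $\|\nabla^2q\|\le L+H/\varrho^2<1/\alpha$.

*An identity for quadratics.* Suppose $x_{t_0},\dots,x_t\in B_R$, where $1\le j=t-t_0\le k_*$. Fix a unit eigenvector of $\nabla^2q$, and write its eigenvalue as $(1-\beta)/\alpha$ with $\beta>0$. Along this vector, let $d$, $p_0$ and $\xi_k$ be the components of $x_t-x_{t_0}$, $\nabla q(x_{t_0})$ and $\zeta_k+\nabla(g-q)(x_k)$. Solving (8) gives

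$$d=-S(p_0+\bar\xi),\qquad S=\alpha\sum_{i<j}\beta^i,\qquad\bar\xi=\sum_{k=t_0}^{t-1}\pi_k\xi_k,\qquad\pi_k=\frac{\alpha\beta^{t-1-k}}S.$$

Put $\varkappa=(1+\beta^j)/(2S)$. The contribution of this direction to $q(x_t)-q(x_{t_0})$ is

$$p_0d+\frac{1-\beta}{2\alpha}d^2=-\varkappa d^2-\bar\xi d\le-\frac\varkappa2d^2+\frac{\bar\xi^2}{2\varkappa}.$$

We have $\pi_k\le2\alpha\varkappa$, and hence $\varkappa\ge1/(2\alpha j)$. By (10),

$$\bar\xi^2/\varkappa\lesssim\sum_k\pi_kV_k^2+jH^2/\varrho^2.$$

The last term is at most $H$, and $g-q$ varies by at most $2H$ on $B_R$. Summing over an eigenbasis gives

$$g(x_t)-g(x_{t_0})+\frac{\|x_t-x_{t_0}\|^2}{4\alpha j}\lesssim H+\max_\pi\sum_k\pi_kV_k^2,\tag{13}$$

where the maximum is over $n$ monotone weight sequences on $[t_0,t)$.

*Proof of (i).* For $t\le t_1$, (11) and (13) give $\|x_t-x_{t_0}\|^2\lesssim k_*\Lambda H\le\varrho^2/\Lambda$. By (11), a single step has length $\lesssim\varrho\Lambda^{-3/4}$. The point $x_{t_0}$ is within $\varrho/2$ of the center, so by induction the iterates remain in $B_R$ up to time $\min\{t_1,t_0+k_*\}$. If $t_1\le t_0+k_*$, then (12) and (13) at $t=t_1$ give $\Lambda H\lesssim H$. This is false for large $K$, which proves (i).

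*Proof of (ii).* Let $y$ minimize $\|\nabla q\|$ over $B_R$, and put $c_R=g(y)$. A bar now denotes the average over $t_0\le k<t_0+k_*$. Averaging (8) and using (10) and (12),

$$\|\nabla q(y)\|\le\|\nabla q(\bar x)\|\lesssim\varrho/k_*+\sigma/\sqrt{k_*}+H/\varrho\lesssim\Lambda^2H/\varrho.$$

Telescoping $\|x_{k+1}-y\|^2-\|x_k-y\|^2$ and using the same estimates,

$$\big|\overline{\langle\nabla q(x_k),x_k-y\rangle}\big|\lesssim\varrho^2/k_*+\varrho\sigma/\sqrt{k_*}+H+\sigma^2\lesssim\Lambda^2H.$$

Since $q(x)-q(y)=\frac12\langle\nabla q(x)+\nabla q(y),x-y\rangle$, we obtain $|\overline{g(x_k)}-c_R|\lesssim\Lambda^2H$. This average is within $\Lambda H$ of $c$, and (ii) follows. ∎

**Theorem 2 (Sufficient mini-batch growth).** Let Assumption 1 hold. Suppose that either

(a) $N_k\ge k^a$ for some $a>3/4$, or

(b) $n\le3$ and $N_k/\log k\to\infty$.

Then, almost surely on the event that the iterates eventually stay in a compact subset of $\operatorname{int}\mathcal X$, the sequence $f_\eta(x_k)$ converges and $G(x_k)\to0$.

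*Proof.* It suffices to treat one compact set $D$ from a countable exhaustion. By Lemma 4(ii), $\sum_{t\in I_k}\|e_t\|^2\to0$ almost surely. By Lemma 4(iii), we need only prove that $g(x_k)$ converges.

(b) If it does not, Theorem 1(i) gives an interval $[c',c'']$ strictly between its lower and upper limits that contains no critical value attained in $D$. On $D\cap\{c'\le g\le c''\}$, the residual is bounded away from zero. Apply Lemma 5 from a late time at which $g(x_k)<c'$. It gives $\limsup g(x_k)\le c''$, a contradiction.

(a) We may assume $a\le1$. Let $h\lesssim\sigma^2$ be the common value of $H_R$ on good cubes, and let $\varrho\asymp(\sigma^2/\Lambda^4)^{1/3}$ be their diameter. Fix $K\le t<t'\le2K$. For each level

$$g(x_t)\le c<g(x_{t'})-\Lambda\sup_RH_R,$$

let $t_0(c)$ be the last time in $[t,t']$ at which $g\le c$. Call $c$ good or bad according to the cube $R$ containing $x_{t_0(c)}$. Lemma 6 applies, with $t_1$ the first later time at which $g>c+\Lambda H_R$.

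By Lemmas 6(ii) and 1(iii), the bad levels have measure at most $2\Lambda^3\sum_{\text{bad}}H_R\lesssim1/\Lambda$.

If $c$ is good and $c'\ge c+2\Lambda h$, then $g(x_{t_1})\le c'$. Hence $t_0(c')-t_0(c)\ge\varrho^2/(\Lambda^2h)$ by Lemma 6(i). The good levels therefore have measure at most

$$4\Lambda h\Big(1+\frac{K\Lambda^2h}{\varrho^2}\Big)\lesssim\Lambda K^{-a}+\Lambda^6K^{1-4a/3}\lesssim\frac1\Lambda.$$

Also $\Lambda\sup_RH_R\lesssim1/\Lambda$. Thus $g(x_{t'})-g(x_t)\lesssim1/\Lambda$, uniformly in $t$ and $t'$. This bound is summable over powers of two $K$, so $\limsup g(x_k)\le\liminf g(x_k)$. ∎

## V. Nonconvergence analysis

We return to the function $F$ of Section II. Noise in the direction $\mathbf e$ of the coordinate $y_1$ will carry the iterates forward through each small valley. The gradient flow then takes them to a later and higher valley.

For a shift $w$, let $Q_i$ and $E_i$ be the images of $Q$ and $E$ under $x\mapsto z_i+w+\rho x$.

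**Lemma 7 (The flow respects the order of the valleys).** There are $t_*,\delta>0$, independent of $w$, such that the flow of $-\nabla\Phi_w$ has the following properties.

(i) A trajectory starting in $Q$ reaches, by time $t_*$, a point whose $\delta$-ball lies in $E$ or in some $Q_{i'}$. Until then, its $\delta$-neighborhood lies in $Q^+$.

(ii) If it starts in $E_i$, one can require $i'>i$, and that until then it stays farther than $\delta$ from $Q_1\cup\dots\cup Q_i$.

*Proof.* Outside $\operatorname{int}Q$ we have $\Phi_w=P$. By (4), and because $\|y\|$ decreases, the flow can leave $Q$ only through the face $u=2$. It then reaches $\operatorname{int}E$. A trajectory that stays in $Q$ approaches the critical set, which lies in $\bigcup_i\operatorname{int}Q_i$.

Now start in $E_i$ and use the coordinates of the $i$th valley. Up to a time change, $\dot u=-p'(u)$ and $\dot y=-2y$ until $u=d_1$. By the Cauchy–Schwarz inequality, this takes time at least $(d_1-4)^2$. On arrival we therefore have $\|y\|\le1$ and $\Phi_w\le c_i+4\theta$.

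On the separating hypersurface $\Theta_w(\{u=u_i+\epsilon_1\})$ we have $\Phi_w\ge c_i+10\theta$, so the trajectory cannot cross it. The sets $Q_1,\dots,Q_{i-1}$ lie on the other side. On the part of $Q_i$ on the trajectory's side, $\Phi_w\ge c_i+9\theta$. Hence the trajectory avoids $Q_1,\dots,Q_i$.

Uniform $t_*$ and $\delta$ exist by compactness and continuous dependence on $w$ and the starting point. ∎

**Lemma 8 (A Lyapunov function for one valley).** Let $\epsilon>0$. For every sufficiently small $T>0$, there are $c>0$ and a function $W\le1$, bounded together with three derivatives, such that:

(i) $W\ge0$ on $Q$, and $W\le-4/\epsilon$ near every face of $Q^+$ other than $u=4$;

(ii) $\mathcal LW\triangleq-\langle\nabla F_{\mathbf i},\nabla W\rangle+T\partial_{y_1}^2W\ge c$ on $Q^+$, for all words and shifts.

*Proof.* Choose $M'>0$ with $M'^2-MM'-\lambda M\ge1$. Let $v$ be smooth and nondecreasing, with $v'=M'$ on $[-1,1]$, $v'=0$ outside $[-2,2]$, and $v(2)=0$. Put

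$$W_1=e^{(\lambda u+v(y_1))/T}+e^{(\lambda u+v(-y_1))/T}.$$

Applying $\mathcal L$ multiplies the first exponential by

$$T^{-1}\big(-\lambda\partial_uF_{\mathbf i}-v'\partial_{y_1}F_{\mathbf i}+v'^2+Tv''\big).$$

On $Q$, the first three terms sum to at least one by the choice of $M'$. Off $Q$, we have $F_{\mathbf i}=P$ and $v'^2-2\mu y_1v'\ge-4\mu(-4)^2$, so (4) gives the same bound. The second exponential is treated identically. Thus $\mathcal LW_1\ge W_1/(2T)$ for small $T$. Moreover, $W_1\le2e^{5\lambda/T}$ near $Q^+$, and $W_1\ge e^{-4\lambda/T}$ on $Q^+\cap\{|y_1|\ge2\}$.

Let $\chi\ge0$ be smooth, zero on $[0,2]$ and one on $[3,\infty)$. Put

$$W_2=\chi(|y_1|)\,e^{(|y_1|-4\lambda-4)/T}.$$

For $|y_1|\ge3$, we have $\mathcal LW_2=T^{-1}(1-2\mu|y_1|)W_2\le0$. For $2\le|y_1|\le3$ and small $T$,

$$|\mathcal LW_2|\le CT^{-1}e^{-(4\lambda+1)/T}\le W_1/(4T).$$

Near $|y_1|=d_0$, we have $W_2\ge e^{(5\lambda+1)/T}$.

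Finally, let $W_3=[\|y'\|^2-1]_+^4+[-u-2]_+^4$. It vanishes on $Q$, satisfies $\mathcal LW_3\le0$ on $Q^+$, and exceeds one near the faces $u=-4$ and $\|y'\|=2$. For small $T$, the function

$$W=\frac{W_1-W_2}{2e^{5\lambda/T}}-\Big(1+\frac4\epsilon\Big)W_3,$$

cut off outside a neighborhood of $Q^+$, has the required properties. ∎

Fix $0<a<3/4$ and $N_k=\lceil(k+1)^a\rceil$. Choose $s\in(3,4)$ with $2-2/s<1/a$. Then choose $m$ large enough for Lemma 3 and for

$$8\theta^{2/s-2}<\theta^{-1/a}.\tag{14}$$

**Proposition 1 (Repeated escape).** There are $\vartheta,\kappa_0>0$, independent of the shifts, with the following property. Let $0<\kappa\le\kappa_0$ and $A_0,c_0>0$. Suppose an adapted process satisfies, whenever $X_k\in Q^+$,

$$X_{k+1}=X_k-\kappa b\,\mathbf U_k\nabla F(X_k)+\xi_k,$$

where $\mathbf U_k$ is a uniformly chosen block projection and

$$\mathbb E_k\xi_k=0,\qquad\mathbb E_k\xi_k\xi_k^T=\frac{A_0}{N_k}\Gamma_k,\qquad\|\Gamma_k-\mathbf e\mathbf e^T\|\le\vartheta,\qquad\mathbb E_ke^{c_0N_k\|\xi_k\|^2}\le2.$$

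Then, almost surely, $X_k\notin Q$ for infinitely many $k$.

*Proof.* Put $\epsilon=1/(4m^2)$. We choose $T$ small, and then $\vartheta$ and $\kappa_0$ small, as required below.

*Scaling.* Choose integers $K_j\asymp\theta^{-j/a}$ with $N_{K_j}\theta^j\to A_0/(2\kappa T)$. *Stage $j$* is the time interval $[K_j,(1+1/j)K_j]$. All $o(1)$ terms refer to $j\to\infty$.

For a word $\mathbf i$ of length $l\le j$, put $Z_k=S_{\mathbf i}^{-1}(X_k)$ and $\Delta_l=\kappa(\theta/\rho^2)^l\le\kappa$. While $Z_k\in Q^+$, (6) gives

$$Z_{k+1}=Z_k-\Delta_l\,b\mathbf U_k\nabla F_{\mathbf i}(Z_k)+\rho^{-l}\xi_k.$$

During the stage, the last term has conditional covariance $2\Delta_l\theta^{j-l}(T+o(1))\Gamma_k$.

Call a step from $Q^+$ *large* if $\|\xi_k\|>\rho^j\Delta_j^{1/4}$. Since $N_k\rho^{2j}\asymp1/\Delta_j$, the conditional probability of a large step in the rest of the stage is at most $2K_j\exp(-c\Delta_j^{-1/2})=o(1)$.

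A *run* at level $l$ starts at a stopping time at which $Z\in Q$ and at least $n_l$ steps of the stage remain. It succeeds if $Z$ reaches $E$ within $n_l$ steps without leaving $Q^+$. Otherwise it ends on leaving $Q^+$ or after $n_l$ steps. We claim that, for large $j$, one can choose

$$n_l\le C(2m)^{j-l}/\Delta_j\tag{15}$$

so that every run fails with conditional probability at most $\epsilon$.

*Level $j$.* Taylor's formula and Lemma 8 give, for small $\vartheta$,

$$\mathbb E_k[W(Z_{k+1})-W(Z_k)]=\Delta_j\big(\mathcal LW(Z_k)+O(\vartheta)+o(1)\big)\ge c\Delta_j/2.$$

Now $W\le1$, and $W\ge0$ at the start of the run. By optional stopping, the expected duration is at most $2/(c\Delta_j)$, and the run ends at a point where $W\le-4/\epsilon$ with probability at most $\epsilon/4$. Unless a step is large, leaving $Q^+$ before reaching $E$ ends at such a point. With $n_j=\lceil8/(\epsilon c\Delta_j)\rceil$, the failure probability is at most $\epsilon/2+o(1)$.

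*From level $l+1$ to level $l$.* Outside the sets $Q_i$ we have $F_{\mathbf i}=\Phi_{w_{\mathbf i}}$. A *flow phase* starts in $Q$. It ends when $Z$ enters $E\cup\bigcup_iQ_i$, leaves $Q^+$, or has taken $\lceil t_*/\Delta_l\rceil$ steps.

During this phase, $Z$ is an Euler scheme for $-\nabla\Phi_{w_{\mathbf i}}$, perturbed by martingale differences with second moments at most $C\Delta_l(\kappa+T)$. By Doob's and Gronwall's inequalities, it follows the flow to within $\delta/2$ except with probability $C(\kappa+T)$. The constant does not depend on $l$, $j$, $\kappa$ or $T$. Choose $T$ and $\kappa_0$ so that this probability is at most $\epsilon/(8(m+1))$. Outside this exceptional event, Lemma 7 shows that the phase ends in $E$ or in some $Q_{i'}$, with $i'>i$ if it began in $E_i$.

A *sweep* alternates flow phases with level-$(l+1)$ runs in the valleys they reach. If none of these fails, the indices increase, so the sweep reaches $E$ after at most $m$ runs and $m+1$ flow phases. If a run fails and no step is large, the process is still in $Q$, and we begin a second sweep. The probability of not reaching $E$ in two sweeps is at most

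$$2(m+1)\frac\epsilon{8(m+1)}+(m\epsilon)^2+o(1)\le\epsilon.$$

We may take $n_l=2mn_{l+1}+2(m+1)\lceil t_*/\Delta_l\rceil$, which satisfies (15). This proves the claim.

By (14) and (15), $n_0\le C(8\theta^{2/s-2})^j=o(K_j/j)$, so a level-zero run fits in the stage. Whenever $j$ is large and $X_{K_j}\in Q$, the process therefore leaves $Q$ during stage $j$ with conditional probability at least $1-\epsilon$. The conditional Borel–Cantelli lemma completes the proof. ∎

It remains to produce noise concentrated in the direction $\mathbf e$ from the method's own sampling.

**Theorem 3 (Necessary mini-batch growth).** Let $n\ge4$, $0<a<3/4$ and $N_k=\lceil(k+1)^a\rceil$. Fix any block structure, any $\eta,\gamma,L_0>0$, and any $x_0\in\operatorname{int}\mathcal X$. There is a compactly supported $L_0$-Lipschitz $f$ such that Algorithm 1, run with exact values $\tilde f=f$, satisfies the following with probability at least $0.99$. The iterates stay in a closed ball inside $\operatorname{int}\mathcal X$, and

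$$\limsup_{k\to\infty}\|G(x_k)\|>0.$$

*Proof.* Translate and rescale so that $x_0=0$ and $\eta=1$. For a function $h$, let $\Sigma_h(x)$ be the covariance of $n(h(x+v)-h(x))v$, with $v$ uniform on the unit sphere.

*Shaping the noise.* Let $t>0$ be a zero of $\mathfrak m$. Let $h$ be a real fundamental solution of $\Delta h+t^2h=0$ with pole at $(1+\epsilon_2)\mathbf e$. If a unit ball avoids the pole, the average of $h$ over it equals $\mathfrak m(t)$ times the value at its center. This holds because the spherical means solve the radial form of the same equation. Hence $h_\eta=0$ near the origin.

At its pole, $h$ has a singularity of order $2-n$, and $2(n-2)\ge n-1$. As $\epsilon_2\to0$, the integral of $h^2$ over the unit sphere therefore diverges, while $h$ stays bounded away from $\mathbf e$. Thus $\Sigma_h(0)/\operatorname{tr}\Sigma_h(0)\to\mathbf e\mathbf e^T$.

Fix a small $\epsilon_2$, normalize $h$, and modify it outside $B(0,1+\epsilon_2/2)$ to make it Lipschitz. On a small ball $\mathcal B\subset B(0,r_*)\cap\operatorname{int}\mathcal X$ about zero, we then have

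$$h_\eta=0,\qquad\|\Sigma_h-\mathbf e\mathbf e^T\|\le\vartheta/2.$$

*The objective.* Choose $\rho_0$ small enough for Lemma 3, and such that $\mathcal S=\rho_0\{F\le c_*+2\}$ lies in $\operatorname{int}\mathcal B$. Fix shifts and a Lipschitz $f^0$ with $f^0_\eta=F(\cdot/\rho_0)$ on $\mathcal B$. Choose $\varsigma'>0$ so small that $\|\Sigma_{h+\varsigma'f^0}-\mathbf e\mathbf e^T\|\le\vartheta$ on $\mathcal B$. Set

$$f=\varsigma(h+\varsigma'f^0),$$

clipped far from the origin to have compact support.

For small $\varsigma>0$, this function is $L_0$-Lipschitz. Assumption 1 holds with its actual Lipschitz constant and $\nu=0$. Every step has length $O(\varsigma)$, so from $\mathcal S$ the projections are inactive and the next iterate lies in $\mathcal B$.

The process $X_k=x_k/\rho_0$ satisfies the hypotheses of Proposition 1 with

$$\kappa=\frac{\gamma\varsigma\varsigma'}{b\rho_0^2},\qquad\xi_k=-\frac\gamma{\rho_0}\mathbf U_ke_k.$$

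Indeed, block selection replaces the covariance by $1/b$ times its block-diagonal part. Taking that part fixes $\mathbf e\mathbf e^T$ and does not increase the operator norm. Consequently $X_k\notin Q$ infinitely often, almost surely.

*Confinement.* On $\mathcal S\setminus\rho_0\operatorname{int}Q$ we have $\|G\|\ge c\varsigma$, with $c$ independent of $\varsigma$. In Lemma 4(ii), $V=O(\varsigma)$. Hence there is $k_0$, independent of small $\varsigma$, such that with probability at least $0.99$ the window conditions of Lemma 5 hold with

$$c'=\varsigma\varsigma'c_*,\qquad c''=\varsigma\varsigma'(c_*+2),\qquad\delta=c\varsigma.$$

Decrease $\varsigma$ so that the first $k_0$ steps keep $F(X_k)<c_*$. On this event, Lemma 5 keeps all iterates in $\mathcal S$. Each time $X_k\notin Q$, we then have $\|G(x_k)\|\ge c\varsigma$. ∎

**Remark 1.** (i) Since the evaluations are exact, Theorem 3 also applies under the assumption of Lipschitz sample functions used in [2]–[4]. (ii) It concerns the residual of the smoothed problem. It does not assert that a limit point violates the weaker $2\eta$-Clarke condition of [1].

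## VI. Concluding remarks

Under bounded noise and away from the boundary, the superlinear batch growth in [1] can be reduced to any exponent above $3/4$. In dimension four and higher, no positive exponent below $3/4$ suffices, even with exact evaluations. In dimension at most three, spherical smoothing restores Sard's theorem, and superlogarithmic growth is enough. We have not settled the endpoint $a=3/4$ for $n\ge4$, and Theorem 2 does not cover trajectories that are unbounded or accumulate on the boundary of $\mathcal X$.
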